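# To Switch or Not: Age-Only Retransmission Can Beat Every Switching Policy in HARQ-Based Remote Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sensor that reports an unstable linear process over a hybrid automatic repeat request (HARQ) link must decide, after each failure, whether to retransmit. It can use the retransmission counter and the age of the receiver's estimate. We ask which of the two the decision needs. We assume nondegenerate process noise, a stable local filter, and an error probability that is nonincreasing in the counter and eventually below $1/\rho^2(A)$. We prove that an explicit policy using only the age attains the minimum mean-squared error (MSE) $J^*$ up to a factor polylogarithmic in $J^*$, with constants that depend only on the process. The proof gives a formula for $J^*$ of the same accuracy. Switching policies, which use both variables and have been stated to be optimal, can do worse. For the exponential HARQ error model, in a weak-combining limit and in a fast-process limit, every switching policy has MSE at least $(J^*)^{1+\delta}$ for some $\delta>0$. For the same error model, their loss is unbounded over vector processes even under the stability condition that accompanies the published switching theorem. We also give a scalar counterexample to that theorem that can be checked by hand.

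## I. Introduction

In remote estimation of an unstable process, the error grows exponentially with the age of the receiver's latest sample. Rare sequences of failed transmissions can therefore dominate the average MSE. HARQ shortens these sequences by combining the received copies of a packet, but the packet ages while it is being retransmitted.

Huang, Liu, Li and Vucetic [1] formulated this tradeoff as a Markov decision process (MDP). Its state consists of the retransmission counter $r$ and an index $q$ that equals the age minus one. They gave a sufficient condition for a finite optimal MSE. Their Theorem 2, repeated in [2], states that the optimal policy is of switching type. In particular, a sensor that retransmits in state $(r,q)$ should also do so for every larger $q$. Apart from a case in [2] where the first retransmission always succeeds, the optimal policy and its MSE are obtained there numerically. Later work considers partial and non-orthogonal retransmissions [3] and closed-loop control [4].

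The same decision is studied for the age of information, with HARQ [5] and with preemptive servers. Arafa, Yates and Poor [6] optimize a fixed service cutoff. Banerjee and Ulukus [7] prove a threshold structure in the age under additional assumptions. Li, İnce and Uysal [8], [9] treat general service times, and [8] reduces the problem to choosing a cutoff for each starting age. Without preemption, it can be optimal to wait until the age reaches a threshold before sampling [10], [11].

Conventional truncated HARQ bases its decision on $r$ alone, and [1] adds $q$. We ask the opposite question: *how much is lost if the decision uses $q$ alone?* To our knowledge, the loss in MSE from this restriction has not been studied. Our contributions are as follows.

- For nonincreasing error probabilities (Assumptions 1 and 2), we construct a *ladder policy*, which abandons a packet only when the age meets one of a few marks. It is optimal up to a factor polylogarithmic in the minimum MSE, uniformly over channels. We determine the minimum MSE to the same accuracy.
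- For the exponential error model of [1], we find the exact growth exponent of the minimum MSE in two limits. The ladder attains it, and no switching policy does.
- We show that Theorem 2 of [1], [2] is false in general. On every channel of the exponential model, the best switching policy loses an arbitrarily large factor for suitable vector processes that satisfy the stability condition of [1].

## II. System Model

### A. Dynamic Process and Local Estimation

We use the model of [1]. The process is
$$x_{k+1}=Ax_k+w_k,\qquad y_k=Cx_k+v_k,$$
where the noises are independent, white and Gaussian, with covariances $Q$ and $R$. Let $\alpha\triangleq\rho^2(A)$ be the squared spectral radius.

**Assumption 1.** We have $\alpha>1$ and $Q\succ0$. The sensor's Kalman filter is in steady state, with a finite error covariance $\bar P_0$.

If the receiver's latest sensor estimate is $n\ge1$ slots old, its MSE is $c(n)\triangleq\operatorname{Tr}f^n(\bar P_0)$, where $f(X)\triangleq AXA^T+Q$. Thus
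$$c(n)=\operatorname{Tr}\big(A^n\bar P_0(A^n)^T\big)+\sum_{i<n}\operatorname{Tr}\big(A^iQ(A^i)^T\big).\tag{1}$$
By the Jordan form, $\|A^i\|_F^2$ is of exact order $(i+1)^s\alpha^i$ for some integer $s\ge0$. Since $Q\succ0$, there is a constant $\kappa$, depending only on the process, such that
$$\kappa^{-1}\omega(n)\le c(n)\le\kappa\,\omega(n),\qquad \omega(n)\triangleq n^s\alpha^n.\tag{2}$$

### B. HARQ-Based Communication and Remote Estimation

Each attempt takes one slot, and feedback is immediate and correct. After an ACK, the sensor sends its current estimate in a new packet. After a NACK, it either retransmits (action 1) or abandons the packet and sends a new one (action 0). The $r$th retransmission fails with probability $g(r)$, where $g(0)=1-\lambda$ refers to the first attempt.

**Assumption 2.** We have $1>g(0)\ge g(1)\ge\cdots\ge0$ and $\alpha\lim_{r\to\infty}g(r)<1$.

For nonincreasing $g$, the stability condition of [1, Theorem 1] is the stronger requirement
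$$g(1)\rho^2(A)<1.\tag{3}$$

Equivalently, each packet needs a random number $T$ of attempts, independently of other packets. With $T'$ an independent copy of $T$, define
$$G(n)\triangleq\mathbb P[T>n]=\prod_{r<n}g(r),\qquad p(n)\triangleq\mathbb P[T=n],\qquad H(n)\triangleq\mathbb P[T+T'>n].$$

The age in slot $k$ is $\tau_k=q_{k-1}+1$. It increases by one after a failure. After a delivery at the $n$th attempt, it equals $n$.

### C. Performance Metric and Problem Formulation

A policy may use all past feedback and private randomness. As in [1], it does not use measurement values. Starting from age one, its MSE is
$$J(\pi)\triangleq\limsup_{K\to\infty}\frac1K\sum_{k=1}^K\mathbb E[c(\tau_k)],\qquad J^*\triangleq\inf_\pi J(\pi).$$
We compare three classes of stationary deterministic policies, defined by the action $\pi(r,q)$ taken after a NACK.

- An *age-only* policy depends only on $q$.
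- A *counter-only* policy depends only on $r$.
- A *switching* policy satisfies $\pi(r,q)=1\Rightarrow\pi(r,q')=1$ for all $q'>q$.

The definition of switching in [1] also requires monotonicity in $r$, so our lower bounds apply to that smaller class too. Let $J_{\rm cnt}$ and $J_{\rm sw}$ be the infima of $J$ over the last two classes.

## III. A Near-Optimal Age-Only Policy

### A. Reduction to Packet Caps

The following quantities are finite by Assumption 2:
$$M\triangleq\mathbb E[\alpha^T],\qquad W\triangleq\mathbb E\sum_{n=1}^T\omega(n)=\sum_{k\ge0}G(k)\,\omega(k+1).$$
They satisfy $W\ge M\ge\alpha$.

**Proposition 1.** Under Assumptions 1 and 2, a stationary deterministic policy attains $J^*$.

*Proof.* See Appendix A.

As in [8], we describe such a policy by its *caps*. A packet first sent at age $d$ receives at most $L(d)\in\{1,2,\ldots,\infty\}$ attempts. The next packet starts at age $T$ if $T\le L(d)$, and at age $d+L(d)$ otherwise.

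After $j$ failures of this packet, the MDP state is $(j-1,d+j-1)$. Hence counter-only policies have constant caps, and *switching policies have nondecreasing caps*.

### B. The Ladder Policy

Set $\theta_0=\theta\triangleq\lfloor\log_\alpha M\rfloor$. While $\theta_i\ge2$, set
$$\theta_{i+1}\triangleq\max\{x\in\mathbb N:\ x\le\theta_i/2,\ \ G(\theta_i-x)\le H(\theta_i)\}.\tag{4}$$
The value $x=1$ always qualifies, since $H(n)\ge G(n-1)$. The recursion ends at $\theta_N=1$ with $N\le\log_2\theta$. We call the $\theta_i$ *rungs*.

*After a NACK, the ladder policy $\pi_{\rm lad}$ sends a new packet if and only if the current age is a rung.*

Its caps are $L(d)=\theta_i-d$ for $\theta_{i+1}\le d<\theta_i$, and $L(d)=\infty$ for $d\ge\theta$. Define
$$\Pi\triangleq\prod_{i<N}H(\theta_i),\qquad J^\circ\triangleq W(1+M\Pi).$$

**Theorem 1.** For every process satisfying Assumption 1, there is a constant $K$ such that every channel satisfying Assumption 2 has
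$$\frac{J^\circ}{K\Lambda^K}\le J^*\le J(\pi_{\rm lad})\le K\Lambda^KJ^\circ,\qquad \Lambda\triangleq\ln(3+J^*).$$

*Proof.* See Appendix B.

**Remark 1.** A sensor that never abandons a packet suffers when a slow packet is delivered and the next packet is slow as well. This accounts for the product $MW$. The ladder allows unlimited retransmission only from age $\theta$ on, and its lower rungs make that age rare. This accounts for $\Pi$. The top rung plays the role of the waiting threshold in [10], [11], except that the sensor keeps transmitting while it waits.

## IV. Switching and Counter-Only Policies: The Benchmarks

Between two rungs, the ladder's cap decreases with the starting age. A switching policy cannot do this. We measure the resulting loss for the error model used in [1],
$$g(r)=(1-\lambda)h^r,\qquad \lambda,h\in(0,1),\tag{5}$$
which satisfies Assumption 2 for every $\alpha$. We consider two limits.

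- **(a) Weak combining.** The process and $\lambda$ are fixed, $(1-\lambda)\alpha>1$, and $h\uparrow1$. In this case the policy that never retransmits is unstable. Put $\sigma=-\ln(1-\lambda)/\ln\alpha\in(0,1)$.
- **(b) Fast process.** The channel is fixed, the process is scalar with $C=Q=R=1$, and $\alpha\to\infty$. Put $\sigma=0$.

In both limits, $\zeta\triangleq(\ln\alpha)^2/\ln(1/h)\to\infty$. Let
$$m\triangleq\frac{(1-\sigma)^2}{2},\qquad \psi(u)\triangleq\sigma u+\frac{u^2}{2}.$$
For $u>0$, let $b(u)\in(0,u/2)$ solve $\psi(u-b(u))=2\psi(u/2)$. Writing $b^i$ for the $i$th iterate, define
$$I(u)\triangleq\sum_{i\ge0}2\psi\big(b^i(u)/2\big),\qquad E^*\triangleq2m-I(m).$$

**Theorem 2.** Under Assumption 1 and (5), in each of the limits (a) and (b),
$$\lim\frac{\ln J^*}{\zeta}=\lim\frac{\ln J(\pi_{\rm lad})}{\zeta}=E^*\;<\;\liminf\frac{\ln J_{\rm sw}}{\zeta}\;\le\;\lim\frac{\ln J_{\rm cnt}}{\zeta}=2m,$$
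and $E^*>0$. Hence $J_{\rm sw}\ge(J^*)^{1+\delta}$ eventually, for some $\delta>0$. In limit (b),
$$E^*=\frac{55-2\sqrt2}{56}\approx0.9316,\qquad \liminf\frac{\ln J_{\rm sw}}{\zeta}\ge0.947,\qquad 2m=1.$$

*Proof.* See Appendix C.

Both limits eventually violate (3). Imposing (3) does not bound the loss, because a non-normal $A$ can amplify errors for a long time despite a small spectral radius. We compare with the baseline $c(1)$ of [1], which is the MSE over a perfect link.

**Theorem 3.** Fix a channel of the form (5), a number $\rho_0>1$, and $\varepsilon\in(0,1)$. There is a vector process satisfying Assumption 1, with $\rho(A)=\rho_0$, for which some age-only policy $\pi$ has
$$J(\pi)\le(1+\varepsilon)\,c(1),\qquad\text{while}\qquad J_{\rm sw}\ge c(1)/\varepsilon.$$
Its dimension depends on the fixed parameters. If $\rho_0$ is close to one, the process satisfies (3).

*Proof.* See Appendix D.

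**Remark 2.** Theorem 3 contradicts [1, Theorem 2] under all the hypotheses of that paper. The proof in [1] applies a monotonicity theorem for totally ordered state spaces to $r$ with $q$ held fixed, although transitions change both coordinates. Monotonicity in $q$ is then asserted by analogy. Our results do not affect the numerical example in [1].

## V. Numerical Results

The failure of switching is visible with at most four attempts per packet. Take a scalar process with $A=\sqrt{10}$, and let
$$g(0)=0.9,\qquad g(1)=g(2)=0.5,\qquad g(r)=0\quad(r\ge3).$$
This channel satisfies Assumption 2, though not (3). By (1), $c(n)$ is an increasing affine function of $10^n$, so we may use $10^n$ as the cost. All caps of four or more are equivalent to $\infty$.

For a candidate average cost $\bar V$ and relative values $F(d)$, put
$$F(d,L)\triangleq\sum_{k<L}G(k)\big(10^{d+k}-\bar V\big)+\sum_{n\le L}p(n)F(n)+G(L)F(d+L),$$
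where the last term is absent for $L\ge4$. Set $F(d)=280\cdot10^d$ for $d\ge3$. The linear equations $F(1)=F(1,2)$, $F(2)=F(2,1)$ and $F(3)=F(3,\infty)$ give
$$\bar V=\frac{724244.5}{2.927125}\approx247425,\qquad F(1)=0.675\bar V-566900,\qquad F(2)=195410-0.9325\bar V.$$
The values of $F(d,L)$, in thousands, are as follows.

| | $L=1$ | $L=2$ | $L=3$ | $L=\infty$ |
|---|---|---|---|---|
| $d=1$ | −319.2 | **−399.9** | 56.2 | 2.8 |
| $d=2$ | **−35.3** | 735.0 | 5731.2 | 28.0 |

For $d\ge3$ we have $F(d,\infty)=F(d)$. For $d\ge3$ and $L\le3$, the bound $10^LG(L)\ge9$ gives $F(d,L)-F(d)\ge8F(d)-640000>0$.

Consider a stationary policy of finite cost that starts $\nu(d)$ packets per slot at age $d$. By stationarity, its average cost is
$$\bar V+\sum_d\nu(d)\,[F(d,L(d))-F(d)].$$
Since $\nu(1)>0$, optimality forces $L(1)=2$. Then $\nu(2)$ and $\nu(3)$ are positive, which forces $L(2)=1$ and $L(3)\ge4$. Every optimal stationary policy therefore has
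$$\pi(0,1)=1,\qquad\pi(0,2)=0,\qquad\pi(0,3)=1,$$
so none is switching. The optimum is attained by the age-only rule that abandons a packet exactly at age 3.

## VI. Conclusions

Under Assumptions 1 and 2, a retransmission decision based on the age alone is optimal up to a polylogarithmic factor. Requiring the decision to be monotone in the age can cost a power of the minimum MSE, even when the counter is available. We have not determined whether the polylogarithmic factor can be made constant, nor the exact exponent of the best switching policy. Nonmonotone error probabilities and measurement-dependent decisions are outside our analysis.

## Appendix A: Proof of Proposition 1

We have $\omega(T+k)\le2^s\big(\alpha^T\omega(k+1)+\alpha^k\omega(T)\big)$. Also, $\mathbb E\,\omega(T)\le W$ and $\sum_kG(k)\alpha^k=(M-1)/(\alpha-1)$. Therefore
$$\sum_{k\ge0}G(k)\,\mathbb E\,\omega(T+k)\le K_0MW,\qquad K_0\triangleq\frac{2^s\alpha}{\alpha-1}.\tag{6}$$

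We use the following case of [12, Theorem 7.2.3]. Consider a countable MDP with finite action sets, nonnegative costs and optimal $\beta$-discounted values $J_\beta$. Suppose that, for some state $o$ and uniformly in $\beta\in(0,1)$, the quantity $(1-\beta)J_\beta(o)$ is bounded and $0\le J_\beta(\cdot)-J_\beta(o)\le\Gamma(\cdot)$ for a finite function $\Gamma$. Then a stationary deterministic policy is average-cost optimal.

Take $o=(0,0)$. Let $\Gamma$ be the expected cost until the next visit to $o$ under $L\equiv\infty$. Each new packet leads to $o$ with probability $\lambda$, so $\Gamma$ is finite by (2) and (6). This gives $(1-\beta)J_\beta(o)\le\Gamma(o)$ and $J_\beta\le\Gamma+J_\beta(o)$.

A sensor starting from $o$ can imitate any policy started from another state. It simulates that state's pending packet, if any, with private randomness, and sends new packets meanwhile. It copies the policy from the policy's first new transmission on. Its age is never larger than the imitated age. Hence $J_\beta(o)\le J_\beta$. ∎

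## Appendix B: Proof of Theorem 1

Fix a stationary deterministic policy. Let $V$ be its average cost with $\omega$ in place of $c$, so that $\kappa^{-1}V\le J\le\kappa V$. The system regenerates whenever $T=1$, and the mean cycle length is at most $\mathbb E[T]/\lambda$. The *rate* of an event means its long-run number of occurrences per slot.

### 1) Runs

Since $g$ is nonincreasing,
$$G(n_1)G(n_2)\ge G(n_0)G(n_3)\quad\text{if }n_0\le n_1\le n_3\text{ and }n_1+n_2=n_0+n_3.\tag{7}$$
In particular, $G(n_1)G(n_2)\ge G(n_1+n_2)$. So, whatever the caps are:

**(F)** From the start of any packet, the next $k$ attempts all fail with probability at least $G(k)$.

A *run* begins in the slot after a delivery and ends with the slot of the next delivery. The ages in a run are consecutive integers. By (F), the expected remaining cost of a run, from a packet start at age $d$, is at least
$$\sum_kG(k)\,\omega(d+k)\ge\alpha^{d-1}W.\tag{8}$$

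A run *reaches* $n$ if it contains a slot of age at least $n$. Let $U(n)$ be the rate of such runs.

A run of length $Y$ has total age at least $Y^2/2$, and the mean run length is $1/U(1)$. The mean age is therefore at least $1/(2U(1))$. Jensen's inequality and (8) give, respectively,
$$U(1)\ge\frac1{2\log_\alpha V},\qquad V\ge W\,U(1).\tag{9}$$

Call a packet starting at age $d$ an *$x$-packet* if $d+L(d)>x$ and no earlier slot of its run has age at least $x$. Put $j=(x-d)^+$, so that $j<L(d)$. The packet *hits* if $T>j$. It then contains the first slot of its run with age at least $x$. Each run that reaches $x$ has exactly one hitting packet. Thus
$$U(x)=\sum_d\nu_x(d)\,G\big((x-d)^+\big),\tag{10}$$
where $\nu_x(d)$ is the rate of $x$-packets starting at age $d$.

### 2) Two lemmas

**Lemma 1.** For integers $1\le x\le n/2$,
$$U(n)\ge\tfrac15\,U(x)\min\{G(n-x),H(n)\}.$$

*Proof.* Call an $x$-packet *short* if its cap $L$ is at most $n-x$, and *long* otherwise. Split (10) accordingly as $U(x)=U_{\rm sh}+U_{\rm lo}$.

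Consider the event that a short packet fails $L$ times and the next $n-x+j-L$ attempts also fail. By (F) and (7), its probability is at least
$$G(L)G(n-x+j-L)\ge G(j)G(n-x).$$
On this event the packet hits and its run reaches $n$. Different hitting packets belong to different runs, so
$$U(n)\ge U_{\rm sh}\,G(n-x).\tag{11}$$

For a long packet, put $\ell=\min\{L,n\}$. Then $\ell\ge n/2$ and $\ell>j$. If $T\le\ell$, the next run reaches $n$ with probability at least $G(n-T)$. If $T>\ell$, the packet hits, and its own run reaches $n$ with probability at least $G(n-\ell)$. The total probability is at least
$$\mathbb P[\min\{T,\ell\}+T'>n]\ge\mathbb P[T+T'>n,\ T\le T']\ge H(n)/2.$$
Each run is counted at most twice, and long packets have rate at least $U_{\rm lo}$. Hence $U(n)\ge U_{\rm lo}H(n)/4$. Together with (11), this proves the lemma. ∎

Define the *charge* of a packet as the cost of the next run if the packet is delivered. If it is abandoned, its charge is the cost of the rest of its own run.

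**Lemma 2.** For a packet with starting age $d$ and cap $L$, and any integer $0\le j<L$, the expected charge is at least
$$\frac W{2\alpha}\min\{\alpha^{d+j}G(j),\,M\}.$$

*Proof.* Put $z_n=\alpha^nG(n)$. By (8), the expected charge is at least $W/\alpha$ times
$$\mathbb E[\alpha^T;T\le L]+\alpha^dz_L.\tag{12}$$
If $L=\infty$, the second term is absent and (12) equals $M$. If $z_L\ge z_j/2$, then (12) is at least $\alpha^dz_j/2$.

Suppose that $z_L<z_j/2$. The ratios $z_{n+1}/z_n$ are nonincreasing, so $z_{n+L-j}\le z_n/2$ for all $n\ge j$. Hence $\sum_{n\ge L}z_n\le\sum_{j\le n<L}z_n$. Since $M=1+(\alpha-1)\sum_nz_n$, we obtain
$$\mathbb E\,\alpha^{\min\{T,L\}}=1+(\alpha-1)\sum_{n<L}z_n\ge M/2.\tag{13}$$
The left side is at most (12). ∎

### 3) Lower bound

Sum the charges of all $\theta$-packets, using $j=(\theta-d)^+$. An abandoned $\theta$-packet hits, so each run is charged at most twice. From (10) and $M\ge\alpha^\theta>M/\alpha$,
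$$V\ge\frac{WM}{4\alpha^2}\,U(\theta).\tag{14}$$

If $\theta\ge2$, then $\gamma\triangleq g(\theta-2)\ge1/(\alpha+1)$. Otherwise, comparing the attempts after the first $\theta-2$ with a geometric variable would give the contradiction
$$M\le\alpha^{\theta-1}\frac{1-\gamma}{1-\alpha\gamma}<\alpha^\theta.$$

Let $n=\theta_i$ and $x=\theta_{i+1}$. We claim that $G(n-x-1)\ge H(n)/2$. If $x+1\le n/2$, this follows from maximality in (4). Otherwise $x=\lfloor n/2\rfloor$, and $H(n)\le2G(\lfloor n/2\rfloor)\le2G(n-x-1)$.

Since $n-x-1\le\theta-2$, it follows that $G(n-x)\ge H(n)/(2\alpha+2)$. Applying Lemma 1 at each rung gives $U(\theta)\ge U(1)\Pi/(10\alpha+10)^N$. With (9) and (14), every stationary deterministic policy satisfies
$$V\log_\alpha V\ge\frac{J^\circ}{16\alpha^2(10\alpha+10)^N}.\tag{15}$$

### 4) Upper bound

Under $\pi_{\rm lad}$, let $B_i$ be the rate of packets starting at age at least $\theta_i$. Then $B_0\le\cdots\le B_N\le1$. Write $H_i=H(\theta_i)$. We claim that
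$$B_i\le5H_iB_{i+1}\qquad(i<N).\tag{16}$$
We use repeatedly that a packet starting below a rung has a cap smaller than that rung.

A start at age at least $\theta_i$ follows either a delivery with $T\ge\theta_i$ or an abandonment at a rung $\theta_l$ with $l\le i$. The deliveries have rate at most $B_{i+1}G(\theta_i-1)\le B_{i+1}H_i$.

A packet abandoned at $\theta_l$ started at an age $d\in[\theta_{l+1},\theta_l)$. By (4), those with $d=\theta_{l+1}$ contribute a rate of at most $B_{l+1}H_l$. Any other such $d$ is not a rung, so the packet follows a delivery with $T=d$. These packets contribute at most $B_{l+1}\sum_dp(d)G(\theta_l-d)\le B_{l+1}H_l$. Therefore
$$B_i\le B_{i+1}\Big(H_i+2\sum_{l\le i}H_l\Big).$$

By (7), the remaining decoding time of a packet in progress is stochastically at most $T$. Hence, given $T+T'>n$, the remainder $T+T'-n$ is stochastically at most $T+T'$. This gives $H(2n)\le H(n)^2$, and so $H_{l-1}\le H_l^2$. If $H_i\le1/2$, then $\sum_{l\le i}H_l\le2H_i$, which proves (16). If $H_i>1/2$, (16) follows from $B_i\le B_{i+1}$. Consequently $B_0\le5^N\Pi$.

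Packets starting below $\theta$ cost at most $\omega(\theta)\le\theta^sW$ per slot. Packets that follow an abandonment at $\theta$ have rate at most $B_0$, and each has expected cost $\sum_kG(k)\omega(\theta+k)\le\theta^sMW$. Packets that follow a delivery with $T=d\ge\theta$ have rate $B_0p(d)$. By (6), they contribute at most $B_0K_0MW$. Thus
$$V(\pi_{\rm lad})\le(\theta^s+K_0)\,5^NJ^\circ.\tag{17}$$

Finally, the optimal policy of Proposition 1 has $V\le\kappa J^*$. By (9), $\alpha^\theta\le W\le2V\log_\alpha V$. So both $\theta$ and $\log_\alpha V$ are $O(\Lambda)$, with constants that depend only on the process. Since $N\le\log_2\theta$, (15) and (17) prove the theorem. ∎

## Appendix C: Proof of Theorem 2

### 1) The optimal exponent

Put $t=\ln\alpha/\ln(1/h)$ and $\phi(u)=u-\psi(u)$. The function $\phi$ increases strictly on $[0,1-\sigma]$, and its maximum is $m$. We say that a quantity *has exponent* $E$ if its logarithm divided by $\zeta$ tends to $E$.

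In limit (b), we have $\bar P_0\le1$, so (2) holds with $s=0$ and $\kappa=\alpha$ once $\alpha\ge2$. In both limits, $t\to\infty$, and the factors $t$, $\alpha$, $\alpha-1$, $\kappa$, $K_0$ and $(10\alpha+10)^{O(\ln t)}$ have exponent zero. We may therefore work with $V$ in place of $J$. In lower bounds we may assume $V\le e^{2\zeta}$, since $2m\le1$. Then $U(1)$ has exponent zero by (9).

We have $G(n)=(1-\lambda)^nh^{n(n-1)/2}$. If $n/t\to u>0$, then $\alpha^n$ has exponent $u$ and $G(n)$ has exponent $-\psi(u)$. The latter also holds for $p(n)$, since $\lambda G(n-1)\le p(n)\le G(n-1)$. By (7),
$$G(\lceil n/2\rceil)^2\le H(n)\le(n+1)\,G(\lfloor(n-1)/2\rfloor)^2,$$
so $H(n)$ has exponent $-2\psi(u/2)$.

The sequence $\ln z_n$ is a concave quadratic in $n$, with maximum $(m+o(1))\zeta$ at $n=O(t)$. Summing shows that $M$ and $W$ have exponent $m$. Hence $\theta/t\to m$, and (4) gives $\theta_i/t\to b^i(m)$ for each fixed $i$.

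By (4) and (7), $G(\theta_i)\le\prod_{i\le l<N}H(\theta_l)\le1$. Taking the limit with $i$ fixed and then letting $i\to\infty$ shows that $\Pi$ has exponent $-I(m)$.

Put $\ell_i(u)=b^i(u)-b^{i+1}(u)$. Then
$$\sum_i\ell_i(u)=u,\qquad I(u)=\sum_i\psi(\ell_i(u)).\tag{18}$$
Since $\psi$ is superadditive, $I(m)\le\psi(m)<m$. So $J^\circ$ has exponent $E^*>m$. By (15) and (17), so do $J^*$ and $J(\pi_{\rm lad})$.

### 2) Counter-only policies

By (6), the constant cap $\infty$ has $V\le K_0MW$.

A finite constant cap $L$ needs $z_L<1$ for a finite cost, because the expected cost of a run is at least $\sum_iz_L^i$. Since $z_0=1$ and the ratios are nonincreasing, $z_n<1$ then holds for all $n\ge L$. In both limits, $\max_nz_n\ge2$ eventually. The maximum must occur at some $j<L$, so (13) applies and $\mathbb E[\alpha^T;T\le L]\ge M/2-1$. This bound also holds for $L=\infty$.

Packets have rate at least $U(1)$. Summing (8) over deliveries gives $V\ge U(1)W(M/2-1)/\alpha$. Hence $J_{\rm cnt}$ has exponent $2m$. Counter-only policies are switching, so $J_{\rm sw}\le J_{\rm cnt}$.

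### 3) Switching policies

Let the caps be nondecreasing, and let $1\le x\le D\triangleq\lfloor\theta/2\rfloor$. We claim that
$$V\ge\frac{W\,U(x)}{8\alpha^2}\min\Big\{M\,G(\theta-x),\ \ p(D)\,\alpha^{D+\theta-x}G(\theta-x),\ \ p(D)\,M\Big\}.\tag{19}$$
Split the $x$-packets into short and long ones as in Lemma 1, with $n=\theta$. There are three cases.

*Case 1: $U_{\rm sh}\ge U(x)/2$.* Then (11) and (14) give (19).

*Case 2: $U_{\rm lo}>U(x)/2$ and $L(D)\le\theta-x$.* By monotonicity, every long packet starts at an age above $D\ge x$. It therefore hits with certainty. By (F), its run reaches $\theta$ with probability at least $G(\theta-x)$. Again (14) gives (19).

*Case 3: $U_{\rm lo}>U(x)/2$ and $L(D)>\theta-x$.* Long packets have caps above $\theta-x\ge D$. Hence runs starting at age $D$ have rate at least $p(D)U(x)/2$. Apply Lemma 2 with $j=\theta-x$ to the first packets of these runs. Each run is charged at most twice, which gives (19).

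Now fix $u\in(0,m/2)$ and take $x=\lfloor tu\rfloor$. Apply Lemma 1 along the levels $\lfloor t\,b^i(u)\rfloor$ for $0\le i\le i_0$. At the last level use $U(n)\ge U(1)G(n)$, which follows from (F). Taking the limit and then letting $i_0\to\infty$ gives $\liminf\zeta^{-1}\ln U(x)\ge-I(u)$.

By (19), along any sequence of policies with nondecreasing caps,
$$\liminf\zeta^{-1}\ln V\ge\min\{E_1(u),E_2(u)\},\tag{20}$$
where
$$E_1(u)=2m-I(u)-\psi(m-u),$$
$$E_2(u)=m-I(u)-\psi(m/2)+\min\{m/2+\phi(m-u),\,m\}.$$

It remains to choose $u$. Implicit differentiation gives $\ell_0'(u)=\psi'(u/2)/\psi'(\ell_0(u))\in(0,1)$. Hence $b$ and all the $\ell_i$ are increasing. By (18) and the convexity of $\psi$,
$$0\le I(u)-I(u')\le\psi'(u)(u-u')\qquad(0<u'\le u).\tag{21}$$

Let $u_1=b(m)<m/2$. Then $I(m)-I(u_1)=\psi(m-u_1)=2\psi(m/2)$. It follows that $E_1(u_1)=E^*$ and
$$E_2(u_1)-E^*=\min\{\phi(m-u_1)-\phi(m/2),\ \psi(m/2)\}>0.$$
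For $u_1<u<m/2$, (21) gives
$$E_1(u)-E^*\ge\big(\psi'(m-u)-\psi'(u)\big)(u-u_1)=(m-2u)(u-u_1)>0.$$
By (21), $E_2$ is continuous. So for $u$ slightly above $u_1$, both terms in (20) exceed $E^*$.

In limit (b), we have $m=1/2$, $b(u)=(1-1/\sqrt2)u$ and $I(u)=u^2/(4\sqrt2-2)$. This gives the stated value of $E^*$. At $u=7/32$,
$$E_1(u)=E_2(u)=1-\frac{49}{1024(4\sqrt2-2)}-\frac{81}{2048}>0.947.\qquad∎$$

## Appendix D: Proof of Theorem 3

For the cost $\omega(n)=\alpha^n$, let $V_{\rm lad}$ be the average cost of the ladder. Let $V_{\rm sw}$ be the infimum of the average cost over nondecreasing caps, which is finite by (6). Appendix C shows that, in limit (b), $V_{\rm sw}/V_{\rm lad}$ grows faster than every power of $\alpha$. Fix $\alpha\ge\max\{2,\rho_0^2\}$ such that
$$V_{\rm sw}\ge24\,\alpha\,V_{\rm lad}/\varepsilon^2.\tag{22}$$
From here on, $\alpha$ is only a parameter of the construction.

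*Truncation.* Let $\mu_L(n)$ be the fraction of slots with age $n$ under the cap function $L$. We show that it is continuous in $L$ for pointwise convergence in $\mathbb N\cup\{\infty\}$.

Drive all policies with the same decoding times $T_1,T_2,\ldots$. A regeneration cycle ends at the first packet with $T_i=1$. Along a convergent sequence of cap functions, the cycle is almost surely eventually identical to that of the limit. Its length is at most the sum of its $T_i$, which is integrable. Continuity follows from dominated convergence and the renewal-reward formula.

The nondecreasing cap functions form a compact set. It is covered by the open sets $\{L:\sum_{n\le n_0}\mu_L(n)\alpha^n>V_{\rm sw}/2\}$, which increase with $n_0$. Hence there is one $n_0$ such that
$$\sum_{n\le n_0}\mu_L(n)\,\alpha^n>V_{\rm sw}/2\quad\text{for all nondecreasing }L.\tag{23}$$

*Construction.* Let $S$ be the nilpotent shift matrix of size $2n_0$, and put $X=6n_0V_{\rm lad}/\varepsilon$. Let $C$ and $R$ be identity matrices, and take
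$$A=\operatorname{diag}(\rho_0,\ \sqrt\alpha\,S,\ 0),\qquad Q=\operatorname{diag}(1,\ldots,1,X).$$
Then $\rho(A)=\rho_0$ and Assumption 1 holds. The matrix $\bar P_0$ is at most the identity, since that is the error covariance of the estimate $y_k$.

The three blocks decouple, and the last contributes $X$ to every $c(n)$. The $i$th power of the first two blocks has squared Frobenius norm $\rho_0^{2i}+(2n_0-i)^+\alpha^i$. By (1),
$$X\le c(n)\le X+6n_0\alpha^n\quad(n\ge1),\qquad c(n)\ge n_0\alpha^{n-1}\quad(1\le n\le n_0).$$

Use the ladder built for the cost $\alpha^n$. It is age-only, and its MSE is at most
$$X+6n_0V_{\rm lad}=(1+\varepsilon)X\le(1+\varepsilon)\,c(1).$$
Since $V_{\rm lad}\ge\alpha$, we also have $c(1)\le2X$. By (22) and (23), every switching policy has MSE at least
$$\frac{n_0V_{\rm sw}}{2\alpha}\ge\frac{12\,n_0V_{\rm lad}}{\varepsilon^2}=\frac{2X}{\varepsilon}\ge\frac{c(1)}{\varepsilon}.\qquad∎$$
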